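# CIRCULAR OPTIMAL PARTIAL TRANSPORT AT ALL ROTATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic signals that overlap only in part must be aligned before they are compared, and the best alignment depends on which observations are discarded. For $n$ source and $m\ge n$ target atoms of unit mass on the circle, the COPT algorithm computes the partial transport profile at one rotation by selecting $n$ cells. We ask how many different cells it selects during a full turn. For every strictly increasing convex radial cost, we prove that fewer than $4nm$ cells account for all but countably many rotations, and that they determine the profile at every rotation. For the quadratic cost, one sweep finds these cells, and the exact best rotation for a given penalty, in $O(nm\log N)$ real-RAM operations, where $N=n+m$. At a fixed penalty and for any convex radial cost, an optimal plan need change at most $2nm$ times per turn, which is sharp. A fixed cardinality behaves differently because it contains the planar $k$-set problem. For the quadratic cost, the worst-case number of changes then lies between $mn\,2^{\Omega(\sqrt{\log n})}$ and $O(mn^{4/3})$, and we find the exact best rotation in $O(mn^{4/3}\log^2N)$ operations.

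## 1 Introduction

Optimal partial transport compares two measures while allowing some of their mass to go unmatched (Caffarelli & McCann, 2010; Figalli, 2010). In one dimension, its entire profile of costs over the transported cardinalities can be computed by local augmentations. PAWL does this on the line (Chapel & Tavenard, 2025), PAWC on the circle for $W_1$ (Kolouri, 2026), and COPT on the circle for convex costs and repeated support (Anonymous, 2026).

Circular data often have an unknown phase. The shape experiments for COPT handle it by computing the profile at 72 rotations and keeping the best. A grid gives no guarantee of optimality, and an exact search seems much more expensive. The cyclic order of the atoms changes up to $nm$ times per turn, each order calls for $n$ cells, and the selected cells also change while the order stays fixed.

We show that these runs share almost all of their work. The cells lie on alternating paths that do not depend on the rotation, and COPT acts on each path independently of the others. We then follow the penalty instead of the rotation. As an atom crosses a gap of the other list, the rotations that leave it unmatched form an interval, and this interval shrinks as the penalty grows. Tracking $2nm$ such intervals simulates all runs of COPT at once.

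**Contributions.** For atoms of unit mass, we give 1) a description of all profiles by fewer than $4nm$ cells, for strictly increasing convex costs (Proposition 1); 2) exact rotation search at a fixed penalty in nearly $nm$ time for such costs when they are piecewise polynomial, and at one or all cardinalities for the quadratic cost (Theorem 1); 3) bounds on the number of changes of the optimal plan, which separate a fixed penalty from a fixed cardinality (Theorems 2 and 3); and 4) a conditional quadratic lower bound on the search time (Proposition 2).

## 2 Related Work

Exact results on matching under translation mostly require the smaller set to be matched completely. In that setting, Rote (2010) shows for the quadratic cost that a line of translations meets at most $n(m-n)+1$ optimal matchings, and Ben-Avraham et al. (2018) study translations in the plane. Bringmann et al. (2024) solve the $W_1$ version on the line in $\tilde O(nm)$ time and prove a matching conditional lower bound. When both sets may lose points, Agarwal et al. (2018) give approximation algorithms, and Bhattacharjee et al. (2026) search planar rotations to a prescribed optimality gap.

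For $W_1$ on the circle, some optimal rotation makes two atoms coincide, so $nm$ runs of PAWC solve our problem in $O(nmN\log N)$ time. This argument fails for the quadratic cost, for which we know of no published polynomial bound when both lists may lose atoms. The fast profile algorithm of Angrick et al. (2026) treats one fixed alignment.

We borrow three ideas. Splitting a one-dimensional matching problem into alternating levels is classical for the linear cost (Karp & Li, 1975; Werman et al., 1986). The deletion rule in Section 4.1 is the persistence pairing of a function on a path (Edelsbrunner et al., 2002). Our sweep adapts the merging algorithm for the fused lasso path (Friedman et al., 2007; Hoefling, 2010), read through its level sets as in Hochbaum (2001). The new step is that rotations play the role of these levels.

## 3 Background

Let $\mathbb S^1=\mathbb R/\mathbb Z$ have geodesic distance $\rho$. The lists $X$ and $Y$ contain $n$ sources and $m$ targets of unit mass, with $1\le n\le m$ and $N=n+m$. Locations may repeat. The cost $h:[0,1]\to\mathbb R_+$ is finite and convex with $h(0)=0$. Only its values on $[0,\frac12]$ matter, so we replace it by an even convex function on $\mathbb R$ with those values. We call $h$ *positive* if $h(t)>0$ for $t\neq0$, which makes it strictly increasing on $[0,\infty)$.

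For a rotation $\theta$ and a penalty $\lambda>0$, define

$$C_k(\theta)=\min_{|M|=k}\sum_{(i,j)\in M}h\big(\rho(x_i+\theta,y_j)\big),\qquad P_\lambda(\theta)=\min_{0\le k\le n}\{C_k(\theta)+\lambda(N-2k)\},\tag{1}$$

where $M$ ranges over partial matchings. Both functions are continuous. The sequence $\min_\theta C_k(\theta)$ need not be convex in $k$, so a search over penalties does not solve every cardinality.

Fix $\theta$ and sort the atoms cyclically, with a fixed order on coincident copies. A *cell* $I$ is the directed arc between two consecutive inactive (unmatched) atoms, and it is a *candidate* if they have opposite types. Its *increment* is the unwrapped cost of the sorted matching of $I$, minus that of its interior.

We use the following result (Anonymous, 2026, Lemma 1, Proposition 1, and Appendix A). Starting with all atoms inactive, COPT takes $n$ steps, each of which activates the endpoints of a candidate of minimum increment. The $k$th increment is $C_k-C_{k-1}$, and these increments are nondecreasing. After $k$ steps, every cell interior has equally many sources and targets, and the sorted matchings of the interiors form an optimal $k$-matching. If $k=n=m$, no cell remains, and the sorted matching from some cut has unwrapped cost $C_n$.

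## 4 Method

### 4.1 Zigzag Representation

Lift the atoms to nondecreasing sequences with $x_{i+n}=x_i+1$ and $y_{j+m}=y_j+1$. For $d\in\mathbb Z$, *zigzag* $d$ is the path

$$\dots,\ x_i,\ y_{i+d},\ x_{i+1},\ y_{i+d+1},\ \dots\tag{2}$$

A *vertex* is an occurrence of an atom in a zigzag, and $u<v$ refers to the order in equation 2. The edge between $x_i$ and $y_j$ has *displacement* $y_j-x_i$ and cost $c(i,j)=h(y_j-x_i-\theta)$. It is *high* if its source comes first and *low* otherwise. Each vertex $v$ meets one low and one high edge, whose displacements we denote by $a_v\le b_v$.

The shifts $(i,j)\mapsto(i+pn,j+qm)$ permute the zigzags and add $q-p$ to every displacement. Modulo these shifts, the zigzags form disjoint cycles with $2nm$ vertices and $2nm$ edges in total.

On each zigzag, let the potential $Z_v(\theta)$ rise by the cost of each high edge and fall by the cost of each low edge. Only its differences will be used. The *height* $H_{uv}(\theta)$ of two vertices of opposite types is the potential of the target minus that of the source.

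A vertex $v$ is *exposed* at $\theta$ if $a_v<\theta<b_v$, that is, if the atom lies between its two zigzag neighbors after rotation. When $\theta$ is not a displacement, the exposed vertices of each zigzag alternate in type. A *reduction* at $\theta$ starts with the exposed vertices as survivors. Among all pairs of survivors that are consecutive in their zigzag, it deletes one of minimum height, together with its shifts having $p=q$. It repeats until no pair remains.

A reduction never checks whether survivors of other zigzags lie between the two atoms. The next lemma shows that this check is unnecessary.

**Lemma 1** (Separation). *Let $h$ be positive. For all but countably many $\theta$, every reduction deletes the same pairs. These are the endpoints of the cells selected by COPT, and their heights are the increments of those cells.*

We prove the lemma in Appendix A.2.

### 4.2 Sweeping the Penalty

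Let $h$ be positive. The sweep runs in a time parameter $r\ge0$, which stands for $2\lambda$. It maintains a set of *live* vertices and treats all shifts of a vertex together.

Consecutive live vertices $u<v$ delimit a *block*. Put $\chi_v=1$ for targets and $\chi_v=0$ for sources. Each block carries a *threshold* $\tau$ satisfying

$$Z_v(\tau)-Z_u(\tau)=r(\chi_v-\chi_u).\tag{3}$$

At time zero, every vertex is live and each threshold is the displacement of its edge. As $r$ grows, there are three cases:

- From a source to a target, $\tau$ decreases continuously so that $H_{uv}(\tau)=r$.
- From a target to a source, $\tau$ increases continuously so that $H_{uv}(\tau)=r$.
- Between vertices of the same type, $\tau$ stays fixed.

We call blocks of the first two kinds *moving*. Let $J_v(r)$ be the open interval between the thresholds of the two blocks at $v$. It starts as $(a_v,b_v)$ and only shrinks. When its ends meet, we remove $v$ and merge its blocks, keeping their common threshold. The last vertex of a cycle is never removed.

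For a moving block $B$, write $H_B$ for the height of its endpoints and $A_B$ for the open interval swept by its threshold during its lifetime. This interval has length at most one, so we also regard it as an arc of rotations.

For instance, take sources $(-1,0)$ and targets $(0,1)$ on a large circle, with $h(t)=t^2$. The path $x_1,y_1,x_2,y_2$ has thresholds $1-\sqrt r$, $\sqrt r$, and $1-\sqrt r$. They meet at $\theta=\frac12$, leaving one block of height $2(1-\theta)^2-\theta^2$ that moves to the left. This height is indeed $C_2-C_1$ just to the left of $\frac12$.

**Lemma 2** (Simultaneous reduction). *Let $h$ be positive, and suppose that no block is created or destroyed with threshold $\theta$. Then the sets $S_\theta(r)=\{v\text{ live}:\theta\in J_v(r)\}$ evolve by a reduction at $\theta$. It deletes the endpoints of exactly those moving blocks $B$ with $\theta\in A_B$, each at time $H_B(\theta)$.*

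**Proposition 1** (All profiles). *Let $h$ be positive. Modulo shifts, the sweep creates fewer than $4nm$ moving blocks. For all but countably many $\theta$, the cells selected by COPT are the blocks with $\theta\in A_B$. Every rotation that is not an arc endpoint lies in exactly $n$ arcs, and $C_k(\theta)$ is the sum of the $k$ smallest corresponding heights. At these rotations,*

$$P_\lambda(\theta)=\lambda N-\sum_{B:\,\theta\in A_B}\big(2\lambda-H_B(\theta)\big)_+.\tag{4}$$

We prove both statements in Appendix A.3. Continuity gives the values at the arc endpoints.

### 4.3 Algorithm and Complexity

We store the live vertices in circular linked lists and their removal times in a heap. A removal changes only two keys. We count operations on a real RAM on which arithmetic, comparisons, and real roots of polynomials of bounded degree take constant time. The quadratic cost needs only square roots.

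**Theorem 1** (Exact rotation search). *Let $X$ and $Y$ be lists of unit atoms, possibly with repeated locations.*

*(a) For $h(t)=t^2$, the blocks and arcs of Proposition 1 can be computed in $O(nm\log N)$ time and $O(nm)$ space. A globally optimal rotation and its value can be found in*

- *$O(nm\log N)$ time for a given penalty;*
- *$O(mn^{4/3}\log^2N)$ time for a given cardinality;*
- *$O(mn^2\log N)$ time for all cardinalities together.*

*(b) If $h$ is positive, convex, and piecewise polynomial with bounded degree and a bounded number of pieces, the blocks, the arcs, and a globally optimal rotation for a given penalty can be computed in $O(nm\log^3N)$ time.*

We prove the theorem in Appendix A.4. Part (b) covers $W_1$, every fixed integer power, and the Huber cost. One run of COPT recovers the plan at the chosen rotation.

The bounds also hold for translations on the line. Rescale the lists and the cost so that all atoms lie in $[0,\frac18]$. Circular and line costs then agree for $|\theta|\le\frac38$, and every other rotation or translation is no better than $\theta=0$.

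## 5 Plan Changes and Lower Bounds

Define the *number of regimes* of a problem as the least number of closed arcs that cover the rotations so that, on each arc, one matching is optimal throughout.

### 5.1 Fixed Penalty

**Theorem 2.** *For every convex $h$ as in Section 3 and every $\lambda>0$, the penalized problem has at most $2nm$ regimes. For every positive $h$ and all $n,m$, some lists and some penalty attain this bound.*

The proof is in Appendix A.5. The bound is the number of thresholds that can be present at time $2\lambda$.

### 5.2 Fixed Cardinality

At a fixed cardinality, distant cells compete for the same $k$ places. For the quadratic cost, each $H_B$ is $\theta^2$ plus an affine function, so this competition traces a level in an arrangement of segments. Let $R_k$ be the number of regimes at cardinality $k$.

**Theorem 3.** *Let $h(t)=t^2$. Then $R_k=O(mn^{4/3})$ for every $k$, and $\sum_kR_k=O(mn^2)$.*

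*Conversely, let $2\le n\le m$, take any $s=\lfloor n/2\rfloor$ affine functions, and let $b_j$ be the number of breakpoints of the sum of the $j$ smallest. There are lists $X,Y$ with*

$$R_{s+j}\ge\lfloor m/2\rfloor\,b_j\qquad(1\le j\le s).\tag{5}$$

*Hence the bound on $\sum_kR_k$ has the optimal order, and $R_k$ can be as large as $mn\,2^{\Omega(\sqrt{\log n})}$.*

We prove the theorem in Appendix A.6. In particular, Theorem 2 has no $O(nm)$ analogue at a fixed cardinality. By equation 5, any improvement in the order of our bound on $R_k$ would also improve the planar $k$-set bound of Dey (1998).

### 5.3 Search Time

The Orthogonal Vectors Hypothesis states that, for every $\varepsilon>0$, no $O(s^{2-\varepsilon}\operatorname{poly}(w))$-time algorithm decides whether two sets of $s$ vectors in $\{0,1\}^w$ contain an orthogonal pair.

**Proposition 2.** *Let $h(t)=t^2$. If this hypothesis holds in the model of computation used, then neither $\min_\theta P_\lambda(\theta)$ nor $\min_\theta C_k(\theta)$, with $\lambda$ or $k$ part of the input, can be computed in $O(N^{2-\varepsilon})$ time for any $\varepsilon>0$.*

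The reduction in Appendix A.7 follows the plan of Bringmann et al. (2024), in which each translation tests one pair of vectors.

## 6 Conclusion

For positive convex costs, fewer than $4nm$ cells determine the circular partial transport profile at every rotation. They give an exact replacement for the rotation grid at the costs covered by Theorem 1. Our results require atoms of equal mass, and the bounds at a fixed cardinality require the quadratic cost. We have not determined the exact order of $R_k$, nor whether its best rotation can be found without visiting every regime.

## Reproducibility Statement

Appendix A gives the proofs and the pseudocode. The algorithms have not been implemented, and we make no empirical claims.

## Statement on AI Use

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## A Proofs

Throughout Appendices A.1 to A.4, $h$ is positive.

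### A.1 Monotonicity of the Potential

For a vertex $w$, let

$$g_w(\theta)=h(b_w-\theta)-h(a_w-\theta).$$

This is the change in $Z$ from the predecessor of $w$ to its successor. By convexity, $g_w$ is nonincreasing. It is nonnegative for $\theta\le a_w$ and strictly decreasing on $[a_w,b_w]$.

**Lemma 3.** *Let $u<v$ lie in one zigzag.*

*(a) If $u,v$ have the same type, then $Z_v-Z_u$ is strictly decreasing on $[a_w,b_w]$ for every vertex $w$ of the other type between them.*

*(b) If $u$ is a source and $v$ a target, then $H_{uv}$ is strictly decreasing and unbounded on $(-\infty,b_u]$. If $u$ is a target and $v$ a source, it is strictly increasing and unbounded on $[a_u,\infty)$.*

*(c) There are functions $\widehat Z_v$, equal to $Z_v$ on $[a_v,b_v]$, such that $\widehat Z_v-\widehat Z_u$ is nonincreasing on $\mathbb R$ whenever $u<v$.*

*Proof.* In (a), $Z_v-Z_u=\sum_wg_w$ over the intermediate vertices of the other type.

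In the first case of (b), $H_{uv}=h(b_u-\theta)+\sum_wg_w$ over the intermediate sources. In the second, $H_{uv}=h(a_u-\theta)-\sum_wg_w$ over the intermediate targets.

For (c), put $e_v(\theta)=h(\operatorname{dist}(\theta,[a_v,b_v]))$. On the three ranges $\theta\le a_v$, $a_v\le\theta\le b_v$, and $\theta\ge b_v$, the function $h(b_v-\theta)-e_v$ equals $g_v$, $h(b_v-\theta)$, and $0$, respectively. The function $e_v-h(a_v-\theta)$ equals $0$, $-h(a_v-\theta)$, and $g_v$. Both are continuous and nonincreasing.

Set $\widehat Z_v=Z_v+e_v/2$ at sources and $\widehat Z_v=Z_v-e_v/2$ at targets. Along a high edge, $\widehat Z$ changes by the average of the first function over the two endpoints. Along a low edge, it changes by the average of the second. Summing over the edges proves (c). □

### A.2 Proof of Lemma 1

Exclude every displacement. For every triple $u<w<v$ as in Lemma 3(a), also exclude the zero of $Z_v-Z_u$ in $[a_w,b_w]$, if there is one. This removes countably many rotations. Fix any other $\theta$.

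*Step 1: candidate cells are zigzag segments.* Sort the lifted atoms $x_i+\theta$ and $y_j$ on the line, ordering copies by index. No source coincides with a target. At each gap in this order, let $D$ be the index of the next target minus the index of the preceding source. A source lowers $D$ by one, and a target raises it by one.

By equation 2, an atom is exposed in zigzag $d$ exactly when $D$ moves between $d$ and $d+1$ there. Thus every atom is exposed in exactly one zigzag, and the exposed vertices of a zigzag alternate in type. The atoms preceding an exposed vertex are the same on the line and in its zigzag. Hence the segment between two exposed vertices contains the same atoms in both orders.

The interior of a candidate cell is balanced, so its endpoints are exposed in the same zigzag. They are consecutive among the inactive exposed vertices there. The sorted matching of the closed cell uses the first, third, and subsequent odd edges of this segment, and that of the interior uses the other edges. The increment is therefore the height of the endpoints.

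*Step 2: an invariant of reductions.* We claim that, on the segment between consecutive survivors,

$$Z\text{ is smallest at the source end and largest at the target end.}\tag{A.1}$$

Initially, let $u<v$ be consecutive exposed vertices with $u$ a source. The next vertex $w$ has $b_w=b_u>\theta$. If it is not exposed, then $\theta<a_w$, and its successor $w'$ has $\theta<a_w=a_{w'}\le b_{w'}$. Continuing gives $\theta<a_w$, and hence $g_w\ge0$, at every intermediate vertex. So $Z$ is nondecreasing along the sources of the segment and along its targets. Each target is at least as high as its neighbors, which proves equation A.1. The other orientation follows by reflection.

Now delete a pair of minimum height. If it has survivors on both sides, the outer target is at least as high as the deleted target, and the outer source is at most as high as the deleted source. Thus equation A.1 holds on the merged segment. Otherwise no new segment is created. Shifted copies do not interfere: for $n<m$ they lie in different zigzags, and for $n=m$ they are separated by survivors unless their deletion empties the zigzag.

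*Step 3: COPT performs a reduction.* Suppose that this holds up to the current step. By Step 1, it suffices to show that every pair of consecutive survivors has height at least the increment of some candidate.

By reflection, take the pair to be $x_i<y_j$ in zigzag $d$. Let $y_b$ be the first inactive target after $x_i$ on the line, so that $b\le j$. Let $x_a$ be the last inactive atom before $y_b$, and let $s$ count the inactive sources with index in $(i,a]$. Then $a-s\ge i$. Since all cell interiors are balanced, the candidate $[x_a,y_b]$ lies in zigzag $d'=d-s$. Its increment is

$$c(a,a+d')+\sum_{t=a+d'+1}^{b}\big[c(t-d',t)-c(t-d',t-1)\big].\tag{A.2}$$

Lower every source index in equation A.2 by $s$. The first term cannot decrease, because $x_{a-s}+\theta\le x_a+\theta<y_{a+d'}$. No bracket can decrease, by convexity. The new expression is $Z_{y_b}-Z_{x_{a-s}}$ in zigzag $d$. Both vertices lie on the segment from $x_i$ to $y_j$, so equation A.1 bounds it by the height of that pair.

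Each step of COPT is therefore a step of a reduction. After $n$ steps no source survives, so the reduction is complete.

*Step 4: uniqueness.* By our choice of $\theta$, two pairs sharing an exposed vertex have different heights. The pairs of minimum height $r$ are therefore disjoint. Deleting one leaves the others intact, and any new pair has height $H'+H''-r>r$, where $H'$ and $H''$ are the neighboring heights. Every reduction thus deletes exactly these pairs before any higher pair. Induction completes the proof. □

### A.3 Proofs of Lemma 2 and Proposition 1

*The sweep is well defined.* At a source, the left block supplies the lower end of $J_v$ and the right block supplies the upper end. At a target, the roles are reversed. A block from a source to a target therefore supplies two upper ends, and a block from a target to a source supplies two lower ends.

Inductively, the threshold of a block with endpoints $u,v$ lies in $[a_u,b_u]\cap[a_v,b_v]$. Lemma 3(b) then gives each moving threshold a unique continuation in the stated direction, which shrinks both intervals. At a merge, adding equation 3 for the two blocks gives equation 3 for the new block, and the intervals of the remaining vertices do not change. This preserves the induction hypothesis.

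There are fewer than $2nm$ merges, and hence fewer than $4nm$ blocks. Every moving block is eventually destroyed, since otherwise its threshold would leave a bounded interval. Its arc lies in $[a_u,b_u]$, whose length is at most one.

Equation 3 also holds with $\widehat Z$ in place of $Z$. Summing it over blocks and applying Lemma 3(c), we obtain for live vertices $u<v$

$$\widehat Z_v(\theta)-\widehat Z_u(\theta)\ge r(\chi_v-\chi_u)\tag{A.3}$$

whenever all thresholds between them exceed $\theta$. The inequality is reversed if all these thresholds are below $\theta$.

*Proof of Lemma 2.* The set $S_\theta(0)$ consists of the exposed vertices. It changes only when a threshold reaches $\theta$. By hypothesis, that threshold belongs to a moving block $B$ with $\theta\in A_B$.

Conversely, suppose such a block reaches $\theta$ at time $r$. Neither endpoint has an empty interval at that time, since otherwise $B$ would be destroyed at $\theta$. Both endpoints therefore belong to $S_\theta$ just before time $r$ and leave it together. They are consecutive survivors, and their height is $r$ by equation 3. For the same reason, pairs that leave simultaneously are disjoint.

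It remains to check minimality. At a time $r'$ when no threshold equals $\theta$, the sign of $\tau-\theta$ changes along a zigzag exactly at the members of $S_\theta(r')$. It is positive after a source and negative after a target. Equation A.3 and its reverse show that all consecutive survivors have height at least $r'$. Letting $r'\uparrow r$ shows that each deleted pair has minimum height. Letting $r'\to\infty$ after the last deletion shows that no pair remains. □

*Proof of Proposition 1.* Lemmas 1 and 2 identify the selected cells and their increments outside a countable set. The increments are nondecreasing, so their first $k$ are their $k$ smallest. Between consecutive arc endpoints, the collection of arcs containing $\theta$ is constant and all functions involved are continuous. The formula for $C_k$ therefore holds throughout, and equation 4 follows from equation 1. □

### A.4 Proof of Theorem 1

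**Algorithm 1** Cells at all rotations

1. Build the zigzag cycles. Give each edge its own block, with its displacement as threshold.
2. For each vertex, compute the time and position at which its thresholds would meet. Store the times in a heap.
3. While a finite key remains, extract the smallest, and skip its vertex if it is the last one in its cycle.
4. Otherwise, record the arcs of its moving blocks, remove the vertex, and merge its two blocks at the meeting position. Update the keys of its two neighbors and return to step 3.

*Computing keys.* Let $u<v<w$ be consecutive live vertices. If neither block at $v$ moves, its key is the current time when the thresholds agree, and infinity otherwise. If one threshold is fixed at $\tau$ and the other block $B$ moves, they meet at position $\tau$ and time $H_B(\tau)$. If both move, they meet at a zero $\tau$ of $Z_w-Z_u$ in $[a_v,b_v]$, at time $H_{uv}(\tau)$. This zero is unique by Lemma 3(a).

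There are $O(nm)$ key computations and heap operations. For $h(t)=t^2$, each block stores the coefficients of its potential difference. A merge adds these polynomials, after an integer translation of $\theta$ when it wraps around a cycle. Keys take constant time, so the sweep takes $O(nm\log N)$ time and $O(nm)$ space.

*One penalty.* Reduce the arcs modulo one and split them at zero. The integer parts involved are $O(N)$ and can be found by binary search. Each term of equation 4 is supported on $O(1)$ intervals, on which it is quadratic. Sort their endpoints, scan them while maintaining the sum, and minimize each resulting quadratic on its closed interval. This takes $O(nm\log N)$ time.

*One cardinality.* Subtracting $\theta^2$ turns the heights into $O(nm)$ segments, exactly $n$ of which lie over each rotation that is not an endpoint. Break ties by an infinitesimal perturbation of the intercepts, keeping the original coefficients for evaluating costs.

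Dey (1998) proves that any one level in an arrangement of $s$ line segments has $O(s^{4/3})$ vertices. Divide $[0,1]$ into $O(m)$ slabs with at most $n$ segment endpoints in each interior. Each open slab meets at most $2n$ segments. The set of the $k$ lowest segments therefore changes $O(mn^{4/3})$ times in total, including the changes at endpoints.

We follow these changes as in Edelsbrunner & Welzl (1986). Maintain the upper envelope of the lines supporting the $k$ lowest segments, and the lower envelope of the other current lines. The structure of Overmars & van Leeuwen (1981) supports insertions and deletions in $O(\log^2N)$ time. The difference of the envelopes is concave, so a nested binary search finds their next crossing within the same bound. Each crossing or segment endpoint requires $O(1)$ updates. Minimizing the sum of the $k$ current heights between events gives the stated time.

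*All cardinalities.* Two segments cross at most once. Charge each crossing to the segment that starts later, breaking ties arbitrarily. Each segment receives at most $n$ charges, so there are $O(mn^2)$ crossings. The sweep of Bentley & Ottmann (1979) processes them in $O(mn^2\log N)$ time. Maintain all prefix sums of the sorted heights, and minimize each over every interval on which it is unchanged. A crossing changes one prefix sum, and an endpoint changes at most $n$. This proves (a).

*Piecewise polynomial costs.* Use the linear extension of $h$ beyond $\pm\frac12$. Unroll three periods of each cycle and represent its vertices in the middle period. Since a block spans at most one period, both blocks at each representative are included.

Build a two-dimensional range tree on the positions and displacements of the edges. For every piece of $h$, it stores sums of the signed coefficient vectors of the edge costs. The local polynomial of any potential difference at a given $\theta$ is then obtained in $O(\log^2N)$ time. Each edge contributes $O(1)$ breakpoints, which we sort. A binary search among them, followed by one polynomial root computation, finds a key in $O(\log^3N)$ time. The same procedure truncates each arc to the part where $H_B<2\lambda$.

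To assemble equation 4, first scan real $\theta$ for each cycle, with one representative of each block. Maintain the current polynomial and, in a Fenwick tree, the number of currently contributing blocks that contain each edge. An arc endpoint requires one range query and one range update. An edge breakpoint requires one point query. This produces $O(nm)$ polynomial pieces in total, and each nonzero piece has length at most one. Reduce them modulo one, add them, and minimize as before. This proves (b). □

### A.5 Proof of Theorem 2

Assume first that $h$ is strictly convex on $\mathbb R$. At time $r=2\lambda$, there are at most $2nm$ thresholds modulo one. Let $A$ be an open interval between consecutive thresholds. The set $S_\theta(r)$ is constant on $A$. By Lemmas 1 and 2, for a dense set of $\theta\in A$ it consists of the inactive atoms after COPT accepts every increment below $2\lambda$. The resulting plan is optimal for $\lambda$.

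If $S_\theta(r)$ is nonempty, each inactive atom stays in the same gap of the other list throughout $A$. Every cell interior therefore keeps the same atoms and the same sorted matching. By continuity, this one plan is optimal on the closure of $A$.

If $S_\theta(r)$ is empty, then $n=m$ and

$$P_\lambda=\min_dW_d\quad\text{on }A,\qquad W_d=\sum_{i=1}^nc(i,i+d).$$

The difference $W_d-W_{d-1}$ is the change of $Z$, and also of $\widehat Z$, over one period of zigzag $d$. All thresholds of that zigzag lie on one side of $A$. By equation A.3 or its reverse, the difference has a constant weak sign on $A$. It is strictly decreasing in $\theta$, so it does not vanish on the open interval $A$.

Summing the Monge inequality $c(i,j)+c(i+1,j+1)\le c(i,j+1)+c(i+1,j)$ shows that $W_d$ is convex in $d$. These signs therefore determine one minimizing $d$ for all of $A$.

For general $h$, apply the result to $h(t)+\varepsilon t^2$. Along a subsequence with $\varepsilon\to0$, the list of at most $2nm$ matchings is constant and the arc endpoints converge. Optimality passes to the limit.

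For sharpness, let $h$ be positive and choose the $nm$ differences $y_j-x_i$ distinct modulo one. For small $\lambda$, the unique optimum near each difference is the corresponding single pair. Between these neighborhoods, it is the empty matching. This requires $2nm$ arcs. □

### A.6 Proof of Theorem 3

On $[0,1]$, $C_k$ is the minimum of finitely many quadratics, one for each matching and choice of lifts. On an interval where $C_k$ is a single quadratic, it agrees with one of them at infinitely many points, and hence everywhere. That matching is optimal throughout the interval. The event counts in Appendix A.4 now give both upper bounds.

For the lower bound, write the given functions as $\ell_i(t)=p_it+z_i$. Rescale both axes so that all their crossings lie in $|t|<\frac1{10}$ and $|p_i|,|z_i|\le\frac1{100}$. Put

$$q=\lfloor m/2\rfloor,\qquad \alpha_i=p_i/2,\qquad \beta_i=(\alpha_i^2-2\alpha_i-z_i)/2.$$

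For a small $\varepsilon>0$, place targets at $l/q$ and $l/q+\varepsilon$ for $0\le l<q$. Place sources at $i/q+\varepsilon(\alpha_i-1)$ and $i/q+\varepsilon\beta_i$ for $1\le i\le s$. If $n$ is odd, add a source at $1/(3q)$. If $m$ is odd, add a target at $2/(3q)$.

Consider $\theta=l/q+\varepsilon t$ with $|t|\le\frac1{10}$. Each source pair forms a cluster with its own target pair. For small $\varepsilon$, any edge outside these clusters costs more than matching all the clusters completely, so no such edge is used at a cardinality of at most $2s$.

In units of $\varepsilon^2$, the first increment of cluster $i$ is $(\beta_i+t)^2<1$. Its second increment is

$$(1-\alpha_i-t)^2+(1-\beta_i-t)^2-(\beta_i+t)^2=t^2-4t+2+\ell_i(t)>1.$$

An optimal $(s+j)$-matching takes every first increment and the $j$ smallest second increments. Hence $\varepsilon^{-2}C_{s+j}$ is a polynomial plus the sum of the $j$ smallest $\ell_i(t)$. It has $b_j$ kinks in each of the $q$ windows. The cost of a fixed matching within the clusters is smooth there, so no regime contains a kink in its interior. This proves equation 5.

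For lines in general position, $\sum_jb_j=\binom s2$, which gives $\sum_kR_k=\Omega(mn^2)$.

Finally, a $j$-set is a subset of $j$ points cut off by a line. Tóth (2001) constructs $s$-point planar sets with $s\,2^{\Omega(\sqrt{\log s})}$ such subsets for $j=\lfloor s/2\rfloor$. After a reflection, at least half of them lie below a nonvertical separating line. Take the points as $(p_i,z_i)$. Each such subset is the unique set of $j$ smallest functions for some $t$, so there are at most $b_j+1$ of them. Equation 5 gives the last claim. □

### A.7 Proof of Proposition 2

Let $u_1,\dots,u_s$ and $v_1,\dots,v_s$ belong to $\{0,1\}^w$. Put $G=2w+2$ and use integer positions on a circle of length $s(s+2)G$, which we then rescale to length one.

For each $u_i$, place $w+1$ sources at the anchor $i(s+2)G$. For $1\le t\le w$, add a source at offset $2t$ from the anchor if $u_i[t]=1$, and at offset $2t+1$ otherwise.

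For each $v_j$, place $w+1$ targets at the anchor $jG$. Add a target at every offset $2t+1$, and also at offset $2t$ when $v_j[t]=0$. There are $O(sw)$ atoms in total.

The targets span less than the gap between two source groups. At most one source group, and hence at most $2w+1$ sources, can therefore be matched at zero cost under one rotation. Equality forces a source anchor onto a target anchor, because no other target location repeats. All remaining sources of the group then have partners exactly when $u_i\cdot v_j=0$. Thus $\min_\theta C_{2w+1}(\theta)=0$ if and only if an orthogonal pair exists.

For the penalized problem, let $\eta$ be the rescaled grid spacing and set $2\lambda=\eta^2/9$. At any rotation, all pairs costing less than $2\lambda$ have the same displacement modulo one, and rotating to that displacement makes them free. Hence $\min_\theta P_\lambda(\theta)=\lambda(N-2k^\star)$, where $k^\star$ is the largest cardinality of a zero-cost matching over all rotations. This value also decides the instance. □
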